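\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{\bf The Complexity of Classification with Fairness Constraints:\\ An Optimal Meta-Algorithm for Non-Convex Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group fairness is measured in many ways, and important metrics such as predictive parity lead to non-convex constraints. The known general algorithms that reach a global optimum under such constraints take time exponential in the number of sensitive attributes. We remove this dependence and determine, metric by metric, what the problem costs. To every Lipschitz function of the joint distribution of attribute, label and prediction we attach an elementary geometric quantity $\kappa(\eps)\le\eps^{-2}$. We prove that, under mild conditions, finding an $\eps$-optimal fair classifier takes $\exp(\Theta(\kappa(\eps)))$ calls to a learner and an auditor, up to factors polynomial in $1/\eps$, when any number of overlapping attributes and linear side constraints are allowed. One random-walk algorithm attains this bound for all metrics. The lower bound is unconditional, and under the Exponential Time Hypothesis it also holds for the running time on explicit inputs. In particular, a fully polynomial algorithm exists exactly when the metric is locally quasiconvex once the marginals are fixed. For the predictive parity program of Celis, Huang, Keswani and Vishnoi with $m$ attributes and denominators bounded below, the factor $\eps^{-m}$ becomes $2^{O(1/\eps)}\poly(m)$, and the exponent is optimal.
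\end{abstract}

\tableofcontents

\section{Introduction}

Classifiers that decide on credit, bail or hiring are expected to treat demographic groups alike, but there is no agreed way to measure this. Statistical parity, equalized odds and predictive parity are all in use, and in general they conflict \cite{chouldechova,kmr}. Nor is there a single way to divide a population into groups. A classifier can pass a test on race and on gender and fail it on their intersections, so the number of relevant attributes can be enormous \cite{knrw}. One therefore wants a meta-algorithm that accepts any metric and any collection of attributes, and returns the most accurate classifier that complies.

A group fairness metric looks at one small table: the joint distribution of a sensitive attribute, the label and the prediction. If the metric is a convex function of this table, the problem reduces efficiently to ordinary learning \cite{agarwal,knrw,narasimhan}. Many metrics are not convex. Examples include comparisons of false discovery rates, $F_1$ scores or AUCs between groups. Celis, Huang, Keswani and Vishnoi \cite{chkv} gave a meta-algorithm for linear-fractional rates, which covers predictive parity. With $m$ attributes and tolerance $\eps$ it solves about $\eps^{-m}$ convex programs. They asked for extensions to score-based classifiers, to losses such as the squared loss and AUC, and to fairness measured by AUC or correlation. Alabi, Immorlica and Kalai \cite{aik} handle arbitrary Lipschitz objectives, also by a grid search that is exponential in the number of groups. This leaves two questions. Is the exponential dependence on the number of attributes necessary? Which metrics can be enforced efficiently?

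We answer both. Call a set of tables a \emph{slice} if they share the (attribute, label) marginal and the (label, prediction) marginal. For a metric $\phi$, put
\[
\kappa(\eps)=\sup\left\{\frac{\ln(1/\lambda)}{\|s-t\|^2}\;:\;
\begin{array}{l}s,t\text{ lie in one slice},\ 0<\lambda<1,\\
\phi((1-\lambda)s+\lambda t)\ge\max\{\phi(s),\phi(t)\}+\eps\end{array}\right\}.
\]
So $\kappa$ is large when two nearby fair tables can have an unfair mixture. Our main result (Theorem~\ref{thm:main}) is that the number $Q(\eps)$ of learner and auditor calls needed for fair classification satisfies
\[
\ln Q(\eps)=\Theta(\kappa(\eps))\pm O(\log(1/\eps)).
\]
The upper bound does not depend on the number of attributes or on the hypothesis class. The lower bound needs no complexity assumption. It holds even when every classifier is allowed, so that learning itself is trivial. Table~\ref{tab} lists some consequences.

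The alphabets of the attributes, labels and predictions are fixed finite sets. The matching bounds assume that the metric is used on tables with entries bounded away from zero, that linear side constraints are allowed, and that $\kappa(\eps/2)=O(\kappa(\eps))$. The last condition holds for every metric built from arithmetic, $\max$, $\min$, $\exp$ and $\log$. For the program of \cite{chkv} we prove the tight bound $2^{\Theta(1/\eps)}$ without side constraints (Theorem~\ref{thm:rho}). The extensions requested in \cite{chkv} are covered for scores with a fixed number of levels.

\begin{table}[t]
\centering\small
\caption{The cost of enforcing a metric on any number of attributes (Theorem~\ref{thm:rho} and Appendix~\ref{app:examples}). For the last four rows, the general methods of \cite{chkv,aik} are exponential in the number of attributes.}
\label{tab}
\begin{tabular}{p{8.6cm}cc}
\toprule
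Metric & $\kappa(\eps)$ & Oracle calls\\
\midrule
Statistical parity, equalized odds (known \cite{agarwal,knrw}) & $0$ & $\poly(1/\eps)$\\
Predictive values, each group against the population & $0$ & $\poly(1/\eps)$\\
Four-fifths rule for false discovery rates, three or more groups per attribute & $\Theta(1/\eps)$ & $2^{\Theta(1/\eps)}$\\
Gaps in $F_1$ or AUC, correlation, mutual information & $O(1/\eps)$ & $2^{O(1/\eps)}$\\
The smaller of the true and false positive rate gaps & $\Theta(1/\eps^2)$ & $2^{\Theta(1/\eps^2)}$\\
Any Lipschitz metric & $O(1/\eps^2)$ & $2^{O(1/\eps^2)}$\\
\bottomrule
\end{tabular}
\end{table}

The algorithm is a random walk on classifiers. When a convex constraint is violated, a hyperplane separates the current table from the fair ones, and a perceptron step makes progress. A non-convex constraint offers no such hyperplane. We show that separation is restored by adding a term that grows like $\exp(O(\kappa)\cdot\text{distance}^2)$. The walk usually takes a perceptron step, which exploits the linear part, and occasionally makes a Gaussian jump, which exploits the added term. Together they make $\exp(-O(\kappa)\|f-f^\star\|^2)$ grow in expectation, where $f^\star$ is the unknown optimum. For the lower bound, we use one triple $(s,t,\lambda)$ to encode $\Omega(\ln(1/\lambda))$ bits, and we pack $\Omega(\|s-t\|^{-2})$ independent copies into one population.

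\subsection{Related Work}

The closest works are \cite{chkv,aik}. The reduction to cost-sensitive learning for linear constraints is due to Agarwal et al.~\cite{agarwal}, and the learner--auditor model for large families of groups to Kearns et al.~\cite{knrw}. Narasimhan et al.~\cite{narasimhan} treat convex and ratio-of-linear functions of confusion matrices, and point out the exponential cost of \cite{chkv}. The constraints of Cotter et al.~\cite{cotter} are non-convex in the model parameters but linear in a distribution over models. Ours remain non-convex after randomization. Optimal classifiers under predictive parity for one attribute are described in \cite{zeng,benger}. Woodworth et al.~\cite{woodworth} prove hardness of fair learning with linear predictors, where the difficulty comes from the hypothesis class.

Several ingredients come from elsewhere. Restarting a short random walk and tracking its distance to a hidden solution is Sch\"oning's method \cite{schoning}. Brakensiek and Guruswami \cite{bg} extended it to linear programs whose variables must avoid intervals, in time exponential in the dimension. Correcting a predictor along audited violations, with squared distance as the potential, is used for multicalibration \cite{hkrr}. Dimension-free exponents obtained by guessing a few update steps appear in clustering \cite{bhi} and in learning with a margin \cite{dkm}.

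Bodirsky, Jonsson and von Oertzen \cite{bjo} study \emph{exact} feasibility when a semialgebraic relation is added to linear programming. They prove NP-hardness when the relation excludes an interval between two of its rational points. We borrow their idea of obtaining a Boolean variable from a segment that is almost filled by such an interval. To our knowledge, the quantity $\kappa$, the separation lemma and the matching bounds are new.

\section{Background and Notation}

Fix finite sets $[p]$, $\cY$ and $\cA$ of attribute values, labels and predictions, each with at least two elements, and let $d=p|\cY||\cA|$. An individual is a random tuple $(X,Y,(Z_i)_{i\in I})$ with $Y\in\cY$ and $Z_i\in[p]$. The index set $I$ is arbitrary, and the features $X$ may or may not reveal the attributes. Outside Section~\ref{sec:samples}, $X$ has finite support, as it does in a training sample.

A classifier $f$ assigns to each $x$ a probability vector $(f_a(x))_{a\in\cA}$. We use the inner product $\ip{f}{f'}=\E\sum_a f_a(X)f'_a(X)$, so any two classifiers satisfy $\|f-f'\|^2\le2$. Let $\cF$ be the convex hull of a class $\cH$ of deterministic classifiers. The \emph{table} of $f$ on attribute $i$ and its \emph{overall table} are
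\[
T_if(z,y,a)=\E[\mathbf 1\{Z_i=z,Y=y\}f_a(X)],\qquad
Of(y,a)=\E[\mathbf 1\{Y=y\}f_a(X)].
\]
Tables carry the Euclidean norm. By Jensen's inequality, the linear maps $T_i$ and $O$ have operator norm at most $1$, and hence so do their adjoints $T_i^*$ and $O^*$. Let $\Pi t=(\sum_a t(\cdot,\cdot,a),\sum_z t(z,\cdot,\cdot))$. Two tables lie in one \emph{slice} if $\Pi s=\Pi t$. We have $\|\Pi\|\le d$, and for any two classifiers
\begin{equation}\label{eq:slice}
\|\Pi(T_if-T_if')\|=\|Of-Of'\|.
\end{equation}

\begin{definition}[\textbf{Fairness metric}]
A fairness metric is a $1$-Lipschitz function $\phi:D\to\R$, where $D\subset\R^d$ is a rational polytope of probability tables. It is \emph{interior} if every entry of every table in $D$ is positive.
\end{definition}

The polytope $D$ serves, for example, to keep denominators away from zero. Any Lipschitz function can be rescaled to fit the definition. All constants below may depend on the alphabets and on the metric.

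Given a $1$-Lipschitz loss $L$ on overall tables and levels $\theta_i$, we study
\begin{equation}\tag{$\phi$-Fair}\label{prog}
\begin{split}
&\min_{f\in\cF}\ L(Of)\\
&\text{s.t. }\ T_if\in D\ \text{ and }\ \phi(T_if)\le\theta_i\quad\forall i\in I,\\
&\phantom{\text{s.t. }}\ \ip{c}{f}\le c_0\quad\forall (c,c_0)\in J.
\end{split}
\end{equation}
Here $J$ is any family of linear \emph{side constraints} with $\|c\|\le1$, such as budgets or quotas. A side constraint is \emph{$\eps$-satisfied} if $\ip cf\le c_0+\eps$. The constraint of attribute $i$ is $\eps$-satisfied if some $t\in D$ has $\|T_if-t\|\le\eps$ and $\phi(t)\le\theta_i+\eps$. A classifier is \emph{$\eps$-fair} if it $\eps$-satisfies every constraint. An \emph{$\eps$-solution} is an $\eps$-fair $f\in\cF$ whose loss is at most the optimum plus $\eps$.

\begin{definition}[\textbf{Oracle complexity}]
Given $c$, the \emph{learner} returns a maximizer of $\ip c\cdot$ over $\cH$. Given a classifier $f$, the \emph{auditor} either accepts, which it may do only if $f$ is $\eps$-fair, or returns the data of a constraint that is not $\eps/2$-satisfied. Let $Q(\eps)$ be the least number of oracle calls with which a randomized algorithm, knowing $L$ and the law of $(X,Y)$, finds an $\eps$-solution of every feasible instance with probability at least $2/3$.
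\end{definition}

An \emph{explicit instance} lists all probabilities $\Pr[X=x,Y=y,Z_i=z]$ and all side constraints, and $\cH$ consists of all deterministic classifiers. Both oracles can then be implemented in time polynomial in the input size and $1/\eps$: the learner pointwise, and the auditor with an $\eps/4$-net of $D$. In running times we count evaluations of $\phi$, $L$ and $\exp$, and Gaussian samples, as single operations. By ETH we mean the randomized Exponential Time Hypothesis \cite{ip}: for some $\zeta>0$, no bounded-error algorithm decides $n$-variable 3-SAT in time $O(2^{\zeta n})$.

\begin{definition}[\textbf{Bumps and $\kappa$}]
For $h>0$, an \emph{$h$-bump} is a triple $(s,t,\lambda)$, with $s,t\in D$ in one slice and $\lambda\in(0,1)$, such that the \emph{peak} $u=(1-\lambda)s+\lambda t$ satisfies $\phi(u)\ge\max\{\phi(s),\phi(t)\}+h$. Its \emph{length} is $\|s-t\|$ and its \emph{value} is $\ln(1/\lambda)/\|s-t\|^2$. Let $\kappa(h)$ be the supremum of the values of $h$-bumps, or $0$ if there are none.

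The metric is \emph{regular} if $\kappa(h/2)=O(\kappa(h))$ as $h\to0$. It is \emph{locally quasiconvex on slices} if, for some $r>0$, no bump of any height has length less than $r$.
\end{definition}

The following facts are proved in Appendix~\ref{app:kappa}.

\begin{lemma}\label{lem:kappa}
\begin{enumerate}
\item $\kappa$ is nonincreasing, and $\kappa(h)\le h^{-2}$.
\item If $\phi+\frac K2\|\cdot\|^2$ is convex, then $\kappa(h)\le K/h$.
\item If $\phi$ is locally quasiconvex on slices, then $\kappa(h)=O(\ln(1/h))$. Otherwise $\kappa(h)/\ln(1/h)\to\infty$ as $h\to0$.
\item If $\phi$ is definable in the real field with exponentiation, then it is regular, and either $\kappa\equiv0$ or $\kappa(h)=h^{-\nu+o(1)}$ for some $\nu\in[0,2]$.
\end{enumerate}
\end{lemma}

\section{Theoretical Results}

\subsection{The Complexity of \ref{prog}}\label{sec:main}

We state the two bounds here and prove them in Sections~\ref{sec:alg} and~\ref{sec:lb}.

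\begin{theorem}[\textbf{Meta-algorithm}]\label{thm:upper}
For every fairness metric there is a constant $C$, depending only on the alphabets and $D$, with the following property. Let $\eps\in(0,1/2)$ and $\delta=\eps/C$. Algorithm~1 makes at most $\eps^{-C}e^{C\kappa(\delta)}$ oracle calls, and its remaining work is at most this number times a polynomial in the support size of $X$. If $f^\star\in\cF$ is $\delta$-fair, then with probability at least $0.9$ the output is an $\eps$-fair $f\in\cF$ with $L(Of)\le L(Of^\star)+\eps$.
\end{theorem}

\begin{remark}\label{rem:mixed}
The algorithm does not need to know $\kappa$. Its analysis treats one attribute at a time, so each attribute may have its own metric, with the polytopes drawn from a fixed finite list. Then $\kappa$ is the supremum over these metrics.
\end{remark}

\begin{theorem}[\textbf{Lower bound}]\label{thm:lower}
For every interior metric there are $c,C>0$ such that the following holds for all small $\eps$ with $\kappa(\eps)>0$. Let $\Lambda=\min\{\kappa(\eps/2)/\kappa(\eps),1/\eps\}$. Then
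\[
Q(\eps')\ge\eps^Ce^{c\kappa(\eps)}\qquad\text{for all }\ 0<\eps'\le c\eps/\ln(2\Lambda).
\]
\end{theorem}

\begin{theorem}[\textbf{Characterization}]\label{thm:main}
Let $\phi$ be an interior metric.
\begin{enumerate}
\item If $\phi$ is regular, then for some $C$ and all small $\eps$,
\[
\eps^{C}e^{\kappa(\eps)/C}\le Q(\eps)\le\eps^{-C}e^{C\kappa(\eps)}.
\]
\item $Q(\eps)\le\poly(1/\eps)$ if and only if $\phi$ is locally quasiconvex on slices.
\item Suppose $\phi$ is regular and not locally quasiconvex on slices. Explicit instances of size $N$ can be solved in time $2^{O(\kappa(\eps))}\poly(N)$. Under ETH they cannot be solved in time $2^{o(\kappa(\eps))}\poly(N)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For a regular metric, $\Lambda$ is bounded, and multiplying $\eps$ by a constant changes $\kappa(\eps)$ by at most a constant factor. So Part~1 and the algorithm in Part~3 follow from Theorems~\ref{thm:upper} and~\ref{thm:lower}. If $\kappa\equiv0$, the lower bound follows from $Q\ge1$.

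For Part~2, use Lemma~\ref{lem:kappa}(3). If $\kappa(h)=O(\ln(1/h))$, the bound of Theorem~\ref{thm:upper} is polynomial. Otherwise, since $\Lambda\le1/\eps$, Theorem~\ref{thm:lower} gives $Q(\eps^2)\ge\eps^Ce^{c\kappa(\eps)}=\eps^{-\omega(1)}$. The hardness in Part~3 is proved in Section~\ref{sec:finish}.
\end{proof}

\subsection{Learning from Samples}\label{sec:samples}

The guarantee of \cite{chkv} requires an estimate of the distribution that is accurate in total variation. Here it is enough to run the algorithm on a sample.

\begin{corollary}[\textbf{Generalization}]
Consider a feasible instance without side constraints, over an arbitrary distribution. Let $V\ge1$ bound the VC dimension of the events $\{f(X)=a\}$, $f\in\cH$, for each $a$, and of the events $\{Z_i=z\}$, $i\in I$, for each $z$. Run on $O(V/\eps^2)$ independent examples, Algorithm~1 returns a $2\eps$-solution of the population problem with probability at least $0.8$.
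\end{corollary}

\begin{proof}
The events $\{Z_i=z,Y=y,f(X)=a\}$ with $f\in\cH$ have VC dimension $O(V)$. By uniform convergence \cite{ab}, with probability $0.9$ all empirical tables and overall tables of members of $\cH$ are within $\delta$ of the true ones. By linearity the same holds on $\cF$. Every feasible classifier is then $\delta$-fair on the sample, so Theorem~\ref{thm:upper} applies. Returning to the population costs at most $2\delta\le\eps$.
\end{proof}

\subsection{The Complexity of \ref{rho}}

Let labels and predictions be binary. A \emph{rate} is $q_z(f)=\Pr[\mathcal E\mid Z=z,\mathcal E']$, where $\mathcal E$ and $\mathcal E'$ are determined by the label and the prediction. For example, the false discovery rate is $\Pr[Y=0\mid Z=z,f=1]$. This covers all the rates tabulated in \cite{chkv}; for conditional statistical parity, append the conditioning bit to the label. The main program of that paper, over randomized classifiers, is
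\begin{equation}\tag{$\rho$-Fair}\label{rho}
\min_{f\in\cF}\Pr[f\ne Y]\quad\text{s.t.}\quad
\min_zq^{(i)}_z(f)\ge\tau_i\max_zq^{(i)}_z(f)\quad\forall i\in[m],
\end{equation}
where $\tau_i\in[0,1]$. Fix a rational $\gamma>0$, and let $\mathrm{OPT}_\gamma$ be the optimum over classifiers that give every conditioning event probability at least $\gamma$. To \emph{$\eps$-solve} the program is to find $f$ with error at most $\mathrm{OPT}_\gamma+\eps$ that violates each constraint by at most $\eps$.

\begin{theorem}[\textbf{Predictive parity with many attributes}]\label{thm:rho}
Fix $p$ and $\gamma$.
\begin{enumerate}
\item For every $m$, \ref{rho} can be $\eps$-solved with $2^{O(1/\eps)}$ oracle calls, and in time $2^{O(1/\eps)}\poly(N)$ on explicit instances of size $N$.
\item Let $p\ge3$ and $\gamma\le1/(20p)$. Under ETH, time $2^{o(1/\eps)}\poly(N)$ is impossible. This holds even if every rate is the false discovery rate and every $\tau_i$ equals any one fixed rational $\tau\in(0,1)$.
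\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Part 1]
Let $D_\gamma$ be the polytope of tables whose conditioning events have probability at least $\gamma$. On $D_{\gamma/2}$, each function $\tau q_z-q_{z'}$ has gradient and Hessian bounded by a constant $K$. Hence $\phi=\max_{z,z'}(\tau q_z-q_{z'})/K$ is $1$-Lipschitz there, and $\phi+\frac12\|\cdot\|^2$ is convex. By Lemma~\ref{lem:kappa}(2), $\kappa(h)\le1/h$. Apply Theorem~\ref{thm:upper} and Remark~\ref{rem:mixed} with $D=D_\gamma$, $\theta_i=0$, and a small constant multiple of $\eps$ as the tolerance. The tables of the output lie in $D_{\gamma/2}$, so the Lipschitz bound gives the claim.
\end{proof}

Part 2 is proved in Section~\ref{sec:rho}, where we also show that $\gamma$ cannot be dropped.

\section{Details of Section~\ref{sec:main}: The Meta-Algorithm}\label{sec:alg}

Set $\mu=2^{-d/2-1}$ and $B=1+6/\mu$.

\subsection{Separation without Convexity}

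The definition of $\kappa$ involves mixtures of two tables. We first show that it controls every mixture with Gaussian tails. We use Hoffman's error bound \cite{hoffman} in the following form: there is a constant $H$ such that for all $t,t_1\in D$, some $t'\in D$ in the slice of $t_1$ has $\|t'-t\|\le H\|\Pi(t-t_1)\|$.

\begin{lemma}[\textbf{Concentrated mixtures stay fair}]\label{lem:mix}
There are constants $C_1\ge32$ and $C_2$ such that the following holds whenever $h,\beta>0$ and $\beta\ge C_1\kappa(h)$. Let $u\in\R^d$, and let $t$ be a finitely supported random point of $D$ that always satisfies $\phi(t)\le\theta$ and $\|\Pi(t-u)\|\le r$. If $\E\exp(\beta\|t-u\|^2/4)\le B$, then
\[
\phi(\E t)\le\theta+C_2(r+h).
\]
\end{lemma}

\begin{proof}
Apply Carath\'eodory's theorem to $(t,\exp(\beta\|t-u\|^2/4))\in\R^{d+1}$. We may thus assume that $t$ takes $n\le d+2$ values $t_1,\dots,t_n$, with probabilities $w_1\ge\dots\ge w_n>0$. Then
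\[
\|t_j-u\|\le R_j:=\sqrt{(4/\beta)\ln(B/w_j)},\qquad R_1\le\dots\le R_n.
\]
By Hoffman's bound there are $t'_j\in D$ in the slice of $t_1$ with $\|t'_j-t_j\|\le2H\min\{r,dR_j\}$. So $\phi(t'_j)\le\theta+2Hr$ and $\|t'_j-u\|\le H'R_j$, where $H'=1+2Hd$.

We add these points one at a time. Let $s_j$ be the $w$-weighted mean of $t'_1,\dots,t'_j$. For $j\ge2$,
\[
s_j=(1-\lambda_j)s_{j-1}+\lambda_jt'_j,\qquad
\lambda_j=\frac{w_j}{w_1+\dots+w_j}\le\min\{1/2,(d+2)w_j\}.
\]
Both $s_{j-1}$ and $t'_j$ are within $H'R_j$ of $u$. With $C_1=32H'^2\log_2(2B(d+2))$, it follows that
\[
\|s_{j-1}-t'_j\|^2\le\frac{16H'^2}{\beta}\ln\frac{B(d+2)}{\lambda_j}\le\frac{C_1}{2\beta}\ln\frac1{\lambda_j}.
\]
If $(s_{j-1},t'_j,\lambda_j)$ were an $h$-bump, its value would be at least $2\beta/C_1>\kappa(h)$. Hence $\phi(s_j)\le\max\{\phi(s_{j-1}),\phi(t'_j)\}+h$. By induction, $\phi(s_n)\le\theta+2Hr+(d+1)h$. Finally $\|s_n-\E t\|\le2Hr$, so $C_2=4H+d+1$ works.
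\end{proof}

From now on $\delta=\eps/C$, where $C\ge4dB+4+2C_2(5d+C_1)$. Let $\mathcal N\subset D$ be a $\delta$-net of $D$ of size at most $(3/\delta)^d$. Suppose the auditor returns attribute $i$ at a classifier $f$, and put $u=T_if$. The candidate corrections are
\[
\mathcal V=\{t-u:\ t\in\mathcal N,\ \phi(t)\le\theta_i+2\delta,\ \|\Pi(t-u)\|\le5d\delta\}.
\]
We look for $v\in\R^d$ such that
\begin{equation}\tag{Drift}\label{lp}
\|v\|_\infty\le\frac1{2d\delta},\qquad
\ip v\Delta+\exp(\beta\|\Delta\|^2/4)\ge B\quad\forall\Delta\in\mathcal V.
\end{equation}
This is a linear program with $d$ variables and $\poly(1/\eps)$ constraints.

\begin{lemma}[\textbf{Separation}]\label{lem:sep}
If $\beta>0$ and $\beta\ge C_1\kappa(C_1\delta)$, then \ref{lp} is feasible.
\end{lemma}

\begin{proof}
Suppose not. Then $\mathcal V\neq\emptyset$, and the minimax theorem gives a random $\Delta=t-u\in\mathcal V$ with
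\[
\frac{\|\E\Delta\|_1}{2d\delta}+\E\exp(\beta\|\Delta\|^2/4)<B.
\]
The first term shows that $\E t\in D$ is within $2dB\delta\le\eps/2$ of $u$. The second term lets us apply Lemma~\ref{lem:mix}, which gives
\[
\phi(\E t)\le\theta_i+2\delta+C_2(5d+C_1)\delta\le\theta_i+\eps/2.
\]
So the constraint is $\eps/2$-satisfied, and the auditor could not have returned it.
\end{proof}

\subsection{The Random Walk}

The walk has a parameter $\beta$ and a guess $o$ for the overall table of the optimum. Let $\eta=\delta^2/(4\beta)$. Step 5 below is an approximate projection onto $\cF$ by the Frank--Wolfe method \cite{fw}.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
\textbf{Walk$(\beta,o)$.} Start from any $f\in\cF$ and repeat for $R=\lceil(4\beta+2)/\delta^2\rceil$ rounds.
\begin{enumerate}
\item If $\|Of-o\|>2\delta$, set $w=f+\delta\,O^*(o-Of)/\|o-Of\|$ and go to Step 5.
\item Call the auditor. If it accepts, end the walk and return $f$.
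\item If it returns a side constraint $(c,c_0)$, set $w=f-\delta c$.
\item If it returns attribute $i$, solve \ref{lp}. If this is infeasible, end the walk and report \emph{stuck}. Otherwise set $w=f+T_i^*\xi$, where
\begin{itemize}
\item with probability $1-\delta^2$, $\xi=\frac{\mu\delta^2}{2\beta(1-\delta^2)}\,v$;
\item with probability $\delta^2$, $\xi$ is drawn from $N(0,\frac1{2\beta}I_d)$ and clipped to $[-1,1]^d$.
\end{itemize}
\item Call the learner on $w-f$ to get $f'$. If $\ip{w-f}{f'-f}>\eta$, replace $f$ by $f+\frac\eta2(f'-f)$ and repeat this step.
\end{enumerate}
\textbf{Algorithm 1.} For $\beta=1,2,4,\dots$, run $\lceil6\beta e^{2\beta}\rceil$ independent walks for every $o$ in a $\delta$-net of the overall tables. Stop after the first value of $\beta$ at which no walk is stuck. Output the accepted classifier of least loss, if there is one.
}}
\medskip

Fix a $\delta$-fair $f^\star\in\cF$, and define $\Psi(f)=\exp(-\beta\|f-f^\star\|^2)$. On $\cF$ we have $e^{-2\beta}\le\Psi\le1$.

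\begin{lemma}[\textbf{Progress}]\label{lem:progress}
Let $\|Of^\star-o\|\le\delta$ and $1\le\beta\le1/(4\delta^2)$. Conditioned on the past and on the auditor's answer, a round that does not end the walk multiplies $\Psi$ by at least $e^{\delta^2/2}$ in expectation.
\end{lemma}

\begin{proof}
When Step 5 stops, the new classifier $f_+$ satisfies $\ip{w-f_+}{f^\star-f_+}\le\eta$. Hence $\|f_+-f^\star\|^2\le\|w-f^\star\|^2+2\eta$, and $\Psi(f_+)\ge e^{-\delta^2/2}\Psi(w)$. It remains to show that $\E\Psi(w)\ge e^{\delta^2}\Psi(f)$.

In Steps 1 and 3 we have $w=f+\delta g$ with $\|g\|\le1$ and $\ip g{f^\star-f}\ge\delta$. For Step 1, the inner product is at least $\|o-Of\|-\delta$. For Step 3, it is at least $\eps/2-\delta$. The squared distance to $f^\star$ therefore drops by at least $\delta^2$, which suffices because $\beta\ge1$.

In Step 4, let $\Delta^\star=T_if^\star-T_if\in[-1,1]^d$. Since $\|T_i^*\xi\|\le\|\xi\|$,
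\[
\frac{\Psi(w)}{\Psi(f)}\ge G(\xi):=\exp\big(2\beta\ip\xi{\Delta^\star}-\beta\|\xi\|^2\big)
=\exp\big(\beta\|\Delta^\star\|^2-\beta\|\xi-\Delta^\star\|^2\big).
\]
As $f^\star$ is $\delta$-fair, some $t\in\mathcal N$ has $\|t-T_if^\star\|\le2\delta$ and $\phi(t)\le\theta_i+2\delta$. Step 1 did not apply, so \eqref{eq:slice} gives $\|\Pi\Delta^\star\|\le3\delta$. Thus $\Delta=t-T_if$ lies in $\mathcal V$, and $\|\Delta-\Delta^\star\|\le2\delta$.

Consider the Gaussian jump. Clipping moves $\xi$ no farther from $\Delta^\star$, so it cannot decrease $G$. Without clipping, a Gaussian integral gives
\[
\E G=2^{-d/2}\exp(\beta\|\Delta^\star\|^2/2)\ge\mu\exp(\beta\|\Delta\|^2/4).
\]
The inequality uses $\|\Delta\|^2\le2\|\Delta^\star\|^2+8\delta^2$ and $e^{-2\beta\delta^2}\ge1/2$.

For the other choice of $\xi$, use $e^x\ge1+x$ and $\|v\|\le1/(2\delta)$:
\begin{align*}
(1-\delta^2)G(\xi)&\ge1-\delta^2+\mu\delta^2\ip v{\Delta^\star}-\frac{\mu^2\delta^4\|v\|^2}{4\beta(1-\delta^2)}\\
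&\ge1-2\delta^2+\mu\delta^2(\ip v\Delta-1).
\end{align*}
Adding the two contributions and applying \ref{lp},
\[
\E G\ge1-2\delta^2+\mu\delta^2\Big(\ip v\Delta+e^{\beta\|\Delta\|^2/4}-1\Big)
\ge1-2\delta^2+\mu\delta^2(B-1)=1+4\delta^2\ge e^{\delta^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:sep}, every $\beta$ that the algorithm uses is at most $\max\{1,2C_1\kappa(C_1\delta)\}$. By Lemma~\ref{lem:kappa}(1), this is at most $1/(4\delta^2)$ and at most $1+2C_1\kappa(\delta)$.

\emph{Cost.} Step 5 starts with $\|w-f\|^2\le d$, and each update lowers this quantity by at least $\eta^2/2$. So a walk makes $\poly(1/\eps)$ calls. There are $e^{2\beta}\poly(1/\eps)$ walks for each $\beta$. The stated bounds follow for a large enough $C$.

\emph{Correctness.} Fix $\beta$ and a net point $o$ within $\delta$ of $Of^\star$. Let $M_r$ be $e^{-r\delta^2/2}$ times the value of $\Psi$ after $r$ rounds, and freeze the sequence when the walk ends in Step 2 or 4. By Lemma~\ref{lem:progress} it is a submartingale. It is at most $1$, and $M_R\le e^{-2\beta-1}$ if the walk has not ended in this way. Therefore
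\[
e^{-2\beta}\le\E M_R\le\Pr[\text{accepted or stuck}]+e^{-2\beta-1}.
\]
So each walk with this $o$ is accepted or stuck with probability at least $e^{-2\beta}/2$. The probability that none is, is at most $e^{-3\beta}$, and the sum of these bounds over $\beta=1,2,4,\dots$ is below $0.1$. Outside these events, at the final $\beta$ some walk with this $o$ is accepted. Its classifier satisfies $\|Of-Of^\star\|\le3\delta$, so its loss is at most $L(Of^\star)+\eps$. Every accepted classifier is $\eps$-fair.
\end{proof}

\section{Details of the Lower Bounds}\label{sec:lb}

In Sections~\ref{sec:gap}--\ref{sec:finish}, all entries of tables in $D$ are at least a rational $\gamma>0$, and $\eps$ and $\Lambda$ are as in Theorem~\ref{thm:lower}.

\subsection{From a Bump to a Gap}\label{sec:gap}

\begin{lemma}\label{lem:gap}
There are $s,t\in D$ in one slice, a level $\theta$, a number $\alpha\in(0,0.01]$ and $h=\Omega(\eps/\ln(2\Lambda))$ such that
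\begin{enumerate}
\item $\phi(s),\phi(t)\le\theta$, while $\phi(s+x(t-s))\ge\theta+h$ for all $x\in[\alpha,0.99]$;
\item $\ln(1/\alpha)/\|s-t\|^2\ge\kappa(\eps)/5$;
\item $s$, $t$ and $\theta$ are rational, with $O(\log(1/\eps))$ bits.
\end{enumerate}
\end{lemma}

\begin{proof}
Take an $\eps$-bump $(s_0,t_0,\lambda)$ of value at least $\kappa(\eps)/2$, with peak $u$ and length $\ell_0$. By swapping its ends we may assume $\lambda\le1/2$. For $y\in[\eps/2,\eps]$, move from $u$ toward each end until $\phi$ first equals $\phi(u)-y$. This gives nested $y$-bumps $(s_y,t_y,\lambda_y)$ with peak $u$ and length $\ell_y$. Put $r_y=\ell_0/\ell_y\ge1$ and $\bar\lambda_y=\min\{\lambda_y,1/2\}$, and note that $\lambda_y\le\lambda r_y$. We claim that
\begin{equation}\label{eq:shrink}
\frac{\ln(1/\bar\lambda_y)}{\ell_y^2}\ge\frac{r_y\,\kappa(\eps)}4.
\end{equation}
If $r_y\le\lambda^{-1/2}$, this follows from $\ln(1/\bar\lambda_y)\ge\frac12\ln(1/\lambda)$. Otherwise $r_y\ge\lambda^{-1/2}\ge\ln(1/\lambda)$, and it follows from $\ln(1/\bar\lambda_y)\ge\ln2$.

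The left side of \eqref{eq:shrink} is at most $\kappa(y)$, again by swapping ends if necessary. Also $\ell_{\eps/2}\ge\eps$ and $\ell_0\le\sqrt2$. Hence $r_{\eps/2}\le4\Lambda$. Split $[\eps/2,\eps]$ into $\lceil100\ln(4\Lambda)\rceil$ pieces of equal length $h_0$. Some piece $[y-h_0,y]$ has $\ell_{y-h_0}/\ell_y\ge e^{-1/100}\ge0.99$.

Take $s=s_y$, $t=t_y$, $\theta=\phi(u)-y$ and $\alpha=\min\{\lambda_y,0.01\}$. The segment $[s_{y-h_0},t_{y-h_0}]$ contains $u$, covers $99\%$ of $[s,t]$, and has $\phi\ge\theta+h_0$ throughout. So Part 1 holds with $h_0$. By \eqref{eq:shrink}, Part 2 holds with $4$ in place of $5$.

Finally, the pairs of tables of $D$ in a common slice form a fixed rational polytope. Write $(s,t)$ as a convex combination of its vertices, and round the coefficients to a common denominator $O(1/h_0)$ so that $s$ and $t$ move by at most $h_0/10$. Replace $\theta$ by a dyadic rational in $[\theta+h_0/10,\theta+h_0/5]$. Part 1 survives with $h=h_0/2$. Part 2 survives because the length was at least $h_0/\alpha\ge100h_0$.
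\end{proof}

\subsection{The Hard Population}

For any $n$, there are $n$ four-wise independent uniform signs on an explicit uniform probability space of size $\poly(n)$ \cite{abi}. The next lemma is the standard dual form of Khintchine's inequality.

\begin{lemma}\label{lem:khin}
Let $g_1,\dots,g_n$ be four-wise independent uniform signs on a finite space $\Omega$. For every $v\in\R^n$ with $\|v\|^2\le1/3$, there is $\psi:\Omega\to[-1,1]$ with $\E\psi=0$ and $\E[\psi g_i]=v_i$ for all $i$.
\end{lemma}

\begin{proof}
The vectors $(\E\psi,\E[\psi g_1],\dots,\E[\psi g_n])$ form a compact convex set. Its support function at $c$ is $\E|S|$, where $S=c_0+\sum_ic_ig_i$. We have $\E S^2=\|c\|^2$ and $\E S^4\le3\|c\|^4$, so H\"older's inequality gives $\E|S|\ge\|c\|/\sqrt3$. The set therefore contains the ball of radius $1/\sqrt3$.
\end{proof}

Take $s,t,\theta,\alpha,h$ from Lemma~\ref{lem:gap}, and put $\Delta=t-s$. Let $\ell$ be the least integer power of two with $\ell\ge\|\Delta\|$. Since $\phi$ is $1$-Lipschitz, $h\le\alpha\ell$. Let $M\ge2$ be the largest power of two with $M\alpha\le0.02$, and let $k=\lfloor\gamma^2/(12|\cA|^2\ell^2)\rfloor$. Then $\ln(1/\alpha)\le6\log_2M$ and $k,M\le\poly(1/\eps)$. Hence, for some constants $c',C'>0$,
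\begin{equation}\label{eq:bits}
k\log_2M\ge c'\kappa(\eps)-C'\ln(1/\eps).
\end{equation}
If $k=0$, Theorem~\ref{thm:lower} follows from \eqref{eq:bits} and $Q\ge1$. So assume $k\ge1$.

There is one attribute for each $i=(j,b)\in[k]\times[M]$. Let $g_{i,a}$, for all $i$ and all $a\in\cA$, be four-wise independent signs on $\Omega$. The population has two parts.
\begin{itemize}
\item For each $(z,y,a)$, with probability $s(z,y,a)-\gamma$, we have $X=a$, $Y=y$ and $Z_i=z$ for all $i$.
\item With the remaining probability $\gamma d$, the pair $(X,Y)=(\omega,y)$ is uniform on $\Omega\times\cY$, and
\[
\Pr[Z_i=z\mid\omega,y]=\frac1p\Big(1+\frac1{|\cA|\ell}\sum_a\Delta(z,y,a)\,g_{i,a}(\omega)\Big).
\]
\end{itemize}
These are valid probabilities because $\sum_z\Delta(z,y,a)=0$ and $|\Delta(z,y,a)|\le\ell$. The attributes may be coupled arbitrarily. All classifiers are allowed, and the loss is arbitrary.

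Let $x_i(f)=\ip{T_if-s}\Delta/\|\Delta\|^2$. This is affine in $f$, with gradient of norm at most $2/\ell$. The \emph{base constraints} are the attribute constraints with $\theta_i=\theta$, together with the side constraints
\[
T_if=s+x_i(f)\Delta,\qquad 0\le x_i(f)\le1,\qquad\sum_{b\in[M]}x_{j,b}(f)=1,
\]
for all $i$ and $j$. Each equation is written as two inequalities. Every coordinate of the first equation has gradient of norm at most $1$. An inequality on a sum of $r$ of the $x_i$ is normalized by multiplying it by $\ell/(2r)$. Fix a tolerance $\eps'\le h/(4d)$. If such an inequality is $\eps'$-satisfied, then before normalization it is violated by at most $2r\eps'/\ell\le r\alpha$.

\begin{lemma}[\textbf{Encoding}]\label{lem:encode}
\begin{enumerate}
\item For every $\sigma\in[M]^k$, some classifier $f^\sigma$ satisfies the base constraints exactly and has $x_{j,b}(f^\sigma)=\mathbf 1\{b=\sigma_j\}$.
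\item If $f$ $\eps'$-satisfies the base constraints, then there is a unique $\sigma=\sigma(f)\in[M]^k$ such that $x_{j,\sigma_j}(f)\ge0.99$ for all $j$, and $|x_{j,b}(f)|\le\alpha$ whenever $b\ne\sigma_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $i=(j,b)$, write $\chi_i=\mathbf 1\{b=\sigma_j\}$. By Lemma~\ref{lem:khin} and the choice of $k$, there are $\psi_a:\Omega\to[-1,1]$ with
\[
\E\psi_a=0,\qquad\E[\psi_ag_{i,a'}]=\frac{2|\cA|\ell}{\gamma}\,\chi_i\,\mathbf 1\{a=a'\}.
\]
Let $\bar\psi$ be their average over $a$. The classifier $f^\sigma$ predicts $a$ at $X=a$, and on $\Omega$ it has $f^\sigma_a=(1+\frac12(\psi_a-\bar\psi))/|\cA|$. The first part of the population contributes $s(z,y,a)-\gamma$ to $T_if^\sigma(z,y,a)$. The second contributes
\[
\gamma+\chi_i\Big(\Delta(z,y,a)-\frac1{|\cA|}\sum_{a'}\Delta(z,y,a')\Big)=\gamma+\chi_i\Delta(z,y,a),
\]
because $s$ and $t$ lie in one slice. So $T_if^\sigma=s+\chi_i\Delta\in\{s,t\}$, which proves Part 1.

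For Part 2, $T_if$ is within $\sqrt d\,\eps'$ of $s+x_i\Delta$. If $x_i\in[\alpha,0.99]$, the attribute constraint would give $\phi(s+x_i\Delta)\le\theta+(\sqrt d+2)\eps'<\theta+h$, contrary to Lemma~\ref{lem:gap}. So each $x_i$ lies in $[-\alpha,\alpha]$ or in $[0.99,1.01]$. For each $j$, the sum $\sum_bx_{j,b}$ is within $M\alpha\le0.02$ of $1$, and the small terms contribute at most $0.02$ in absolute value. Hence exactly one term is large.
\end{proof}

Part 2 uses only the tables of $f$, so the lemma also holds if the classifier may see the attributes.

\subsection{Oracle and Running-Time Lower Bounds}\label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Call two strings in $[M]^k$ \emph{close} if they agree in more than $3k/4$ places. Draw $\sigma^\star$ uniformly. For every $\sigma$ that is not close to $\sigma^\star$, add to the base constraints the side constraint
\[
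(\mathrm{Cut}_\sigma)\qquad\sum_jx_{j,\sigma_j}(f)\le3k/4.
\]
The classifier $f^{\sigma^\star}$ is feasible. Call $f$ a \emph{hit} if it $\eps'$-satisfies the base constraints and $\sigma(f)$ is close to $\sigma^\star$.

If $f$ is not a hit, the auditor returns the first base constraint that is not $\eps'$-satisfied or, if there is none, $\mathrm{Cut}_{\sigma(f)}$. This cut is not $\eps'$-satisfied, since $0.99k>3k/4+k\alpha$. In particular, every $\eps'$-solution is a hit. On a hit, the auditor gives any valid answer. The learner does not depend on $\sigma^\star$.

Fix the coins of an algorithm that makes at most $Q$ calls. Until the first hit, its queries and its output follow a fixed sequence of at most $Q+1$ classifiers that does not depend on $\sigma^\star$. For a fixed $\sigma$, let $W$ be its number of agreements with $\sigma^\star$. Then $\E M^W=(2-1/M)^k$, so
\[
\Pr[W>3k/4]\le\big((2-1/M)M^{-3/4}\big)^k\le M^{-k/8}.
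\]
The last step is a direct check for $M=2$, and follows from $2\le M^{1/2}$ for $M\ge4$. Success with probability $2/3$ therefore requires $Q+1\ge\frac23M^{k/8}$. Now apply \eqref{eq:bits} and $Q\ge1$.
\end{proof}

\begin{proof}[Proof of the hardness in Theorem~\ref{thm:main}(3)]
Take a 3-CNF formula with $n$ variables, where $n$ is large. Let $\eps$ be the largest negative power of two for which the right side of \eqref{eq:bits} is at least $n$. By regularity and Lemma~\ref{lem:kappa}(3), $\kappa(\eps)=O(n)$ and $\ln(1/\eps)=o(n)$. By regularity again, we can take a dyadic $\eps'=\Theta(\eps)$, and then $\kappa(\eps')=O(n)$.

Divide the variables into $k$ blocks of at most $\log_2M$, and read each $b\in[M]$ as an assignment to a block. For each clause, add to the base constraints the side constraint $\sum x_{j,b}\ge1$. The sum is over the at most $3M$ pairs $(j,b)$ such that assigning $b$ to block $j$ satisfies the clause. A satisfying assignment $\sigma$ gives a feasible $f^\sigma$. Conversely, for an $\eps'$-fair $f$ each such sum is at least $0.94$, while its small terms total at most $0.06$. So $\sigma(f)$ satisfies the formula.

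The instance has size $2^{o(n)}$, so the assumed algorithm would find a satisfying assignment, if one exists, in time $2^{o(n)}$. We need not compute the parameters $(s,t,\theta,M,\eps')$, because they have only $o(n)$ bits. Try every parameter string of at most $\zeta n/3$ bits for $2^{\zeta n/3}$ steps, and check the resulting assignments. This contradicts ETH.
\end{proof}

\subsection{Lower Bound for \ref{rho}}\label{sec:rho}

\begin{proof}[Proof of Theorem~\ref{thm:rho}(2)]
We take $p=3$; for larger $p$, split the third group evenly at random. Write $f(x)$ for the probability of predicting $1$. Take a formula with $n$ variables, $n$ large, and three distinct variables per clause. Let $g_1,\dots,g_n$ be four-wise independent signs on $\Omega$. Let $X$ be uniform on $\Omega$, and let $Y$ be independent of $X$ with $\Pr[Y=0]=(1+\tau)/8$.

Any two functions $u,w:\Omega\to[-\frac12,\frac12]$ define an attribute $Z$ by
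\begin{align*}
\Pr[Z=1\mid X]&=\tfrac{1-u(X)}{10},&\Pr[Z=1,Y=0\mid X]&=\tfrac\tau{40},\\
\Pr[Z=2\mid X]&=\tfrac1{10},&\Pr[Z=2,Y=0\mid X]&=\tfrac{1+w(X)}{40},
\end{align*}
with the remaining mass in group $3$. All six probabilities $\Pr[Z=z,Y=y\mid X]$ are positive. With a bar denoting expectation conditioned on the prediction $1$, the false discovery rates are
\[
q_1=\frac\tau{4(1-\bar u)},\qquad q_2=\frac{1+\bar w}4,\qquad q_3=\frac{4+4\tau-\bar w}{4(8+\bar u)}.
\]
For small $\bar u$ and $\bar w$ we have $q_1<q_3<q_2$, so the constraint is equivalent to $(1-\bar u)(1+\bar w)\le1$. For arbitrary $\bar u$ and $\bar w$, a violation of at most $\eps$ implies $q_1\ge\tau q_2-\eps$, and hence
\begin{equation}\label{eq:sound}
(1-\bar u)(1+\bar w)\le1+6\eps/\tau.
\end{equation}

Let $\ell=1/(10\lceil\sqrt n\,\rceil)$, $\eps=\tau\ell^2/8$ and $y_j=\bar g_j/5$. We use two kinds of attribute.
\begin{itemize}
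\item For variable $j$, take $u=g_j/5$ and $w=(1+u)/(1-\ell^2)-1$. The inequality $(1-\bar u)(1+\bar w)\le1$ reads $|y_j|\ge\ell$, and \eqref{eq:sound} gives $|y_j|\ge\ell/2$.
\item For a clause with variables $j_1,j_2,j_3$ and signs $\varsigma_1,\varsigma_2,\varsigma_3$, take $u=0$ and $w=-\frac12(\ell+\sum_r\varsigma_rg_{j_r}/5)$. The inequality reads $\sum_r\varsigma_ry_{j_r}\ge-\ell$, and \eqref{eq:sound} gives $\sum_r\varsigma_ry_{j_r}\ge-\ell-\frac32\ell^2>-\frac32\ell$.
\end{itemize}

Suppose $\sigma\in\{\pm1\}^n$ satisfies the formula. Lemma~\ref{lem:khin} gives $\psi$ with $\E\psi=0$ and $\E[\psi g_j]=5\ell\sigma_j$. The classifier $(1+\psi)/2$ has $y_j=\ell\sigma_j$, and $\bar u,\bar w=O(\ell)$ for every attribute. So it satisfies all constraints. Its conditioning events have probability at least $1/(20p)$.

The error of a classifier decreases linearly in $\E f$ with slope at least $1/2$. So any $f$ that $\eps$-solves the instance has $\E f\ge\frac12-2\eps>0$, and the $y_j$ are defined. Their signs satisfy the formula, because a falsified clause would have $\sum_r\varsigma_ry_{j_r}\le-\frac32\ell$. The instance has size $\poly(n)$ and $1/\eps=O(n)$, so time $2^{o(1/\eps)}\poly(N)$ contradicts ETH.
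\end{proof}

\begin{remark}[\textbf{Small groups}]
Without the bound $\gamma$, the problem is NP-hard for a constant $\eps$, provided the output must have well-defined rates. Take $\Omega=[n]\times\{\pm1\}$ and $g_j(j',x)=x\mathbf 1\{j=j'\}$. Let $\ell\le1/10$ be a small constant and $\eps=\tau\ell^2/8$. Define each attribute as above on the points of its own variables, with $\ell/3$ in place of $\ell$ for clauses, and put all other points in group $3$. Bars are now also conditioned on the attribute's own points, and $q_3$ only moves toward $(1+\tau)/8$. A satisfying assignment gives the fair classifier $f(j,x)=(1+5\ell\sigma_jx)/2$. Conversely, $|y_j|\ge\ell/2$ as before, and a falsified clause would have $\bar w\ge\ell/12>6\eps/\tau$, contrary to \eqref{eq:sound}.
\end{remark}

\section{Conclusion and Discussion}

The cost of enforcing a fairness metric on many attributes is governed by how closely two fair tables can surround an unfair one. This can be read from the definition of the metric before any data is collected. It can also inform the choice between metrics with similar aims. For example, comparing each group's false discovery rate with that of the population takes time polynomial in $1/\eps$, whereas comparing three groups with one another by the four-fifths rule takes exponential time under ETH.

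The results are asymptotic and we report no experiments. The constants grow quickly with the alphabet sizes, and it would be useful to treat many-valued attributes and real-valued scores without this loss. Three further questions remain: a matching bound for tables with vanishing entries, a classification of all metrics when side constraints are forbidden, and the exact joint dependence on $\eps$ and the number of attributes when the latter is small.

\appendix

\section{Proof of Lemma~\ref{lem:kappa}}\label{app:kappa}

\begin{proof}
Write $\ell$ for the length of a bump.

(1) Monotonicity is immediate. For an $h$-bump, the Lipschitz condition gives $\lambda\ell\ge h$. So its value is at most $\lambda^2\ln(1/\lambda)/h^2\le h^{-2}$.

(2) Convexity gives $h\le\frac K2\lambda(1-\lambda)\ell^2$. So the value is at most $K\lambda\ln(1/\lambda)/(2h)\le K/h$.

(3) If every bump has length at least $r$, then $\lambda\ge h/\sqrt2$ gives $\kappa(h)\le\ln(2/h)/r^2$ for $h\le1$. Otherwise there are bumps of arbitrarily small length. Fix one, with height $h_0$, length $\ell$, ends $s,t$ and peak $u$. For $h\le h_0$, let $n=\lfloor h_0/h\rfloor$. Moving from $u$ toward $s$, let $u_j$ be the first point at which $\phi=\phi(u)-jh$, for $0\le j\le n$. Some $j<n$ has $\|u_j-u_{j+1}\|\le\ell/n$. The segment from $u_{j+1}$ to $t$, with peak $u_j$, is an $h$-bump. Its length lies in $[h_0,\ell]$, and it has $\lambda\le\ell/(nh_0)=O(h)$. Hence $\liminf_{h\to0}\kappa(h)/\ln(1/h)\ge\ell^{-2}$, and $\ell$ is arbitrarily small.

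(4) Suppose $\kappa\not\equiv0$. Then $\kappa(h/2)/\kappa(h)$ is a definable function of small $h$. The real exponential field is o-minimal \cite{wilkie}, so by the monotonicity theorem \cite{vdd} this ratio has a limit in $[1,\infty]$ as $h\to0$. By Part 1 the limit is at most $4$. Writing it as $2^\nu$ gives both claims.
\end{proof}

\section{The Value of $\kappa$ for Particular Metrics}\label{app:examples}

Throughout, $D$ consists of the tables with all entries at least a small constant, and each metric is rescaled to be $1$-Lipschitz.

\paragraph{Linear rates and comparisons with the population.} A rate whose conditioning event does not involve the prediction is linear on each slice. The gaps that define statistical parity and equalized odds are therefore convex on slices, and $\kappa\equiv0$. For any rate, consider $\max_z|q_z-q|$, where $q$ is the rate in the whole population. On a slice $q$ is constant, and each $q_z$ is linear-fractional and hence monotone along segments. Again there are no bumps.

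\paragraph{Smooth statistics.} The $F_1$ score of a group, the AUC within or across groups for a score with values in $\cA$, correlation and mutual information are smooth on $D$. A maximum of finitely many signed differences of such functions satisfies the hypothesis of Lemma~\ref{lem:kappa}(2), so $\kappa(h)=O(1/h)$.

\paragraph{The $\tau$-rule for false discovery rates.} The upper bound was shown for Theorem~\ref{thm:rho}. For the lower bound, take the attribute of variable $j$ from Section~\ref{sec:rho}, with any small $\ell$, and the classifiers $(1\pm5\ell g_j)/2$. Their tables lie in one slice, at distance $O(\ell)$. The function $\tau\max_zq_z-\min_zq_z$ vanishes at both and is at least $\tau\ell^2/4$ at their midpoint. So $\kappa(h)=\Omega(1/h)$.

\paragraph{Either of two tests.} With binary alphabets, the tables $t(z,y,a)=\frac18(1+(-1)^{z+a}x_y)$ lie in one slice. Their false and true positive rate gaps are $|x_0|$ and $|x_1|$. The smaller gap vanishes at $x=(2h,0)$ and $x=(0,2h)$, and equals $h$ at the midpoint. So $\kappa(h)=\Theta(h^{-2})$.

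\paragraph{Every exponent occurs.} Let $\nu\in(0,2]$ and $q=2/\nu$. Let $x$ be a linear function of the table that vanishes at the uniform table and is not constant on its slice. Put $\phi=-|x|^q$. At the ends of an $h$-bump, $x$ has opposite signs, so $h=O(\lambda\ell^q)$. The value of the bump is then $O(\ln(1/\lambda)(\lambda/h)^{\nu})=O(h^{-\nu})$. Symmetric bumps about the uniform table attain this order. By Theorem~\ref{thm:main}, this metric has $Q(\eps)=\exp(\Theta(\eps^{-\nu}))$.

\end{document}
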